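# What Self-Confidence Saves: The Memory Needed to Know the Best Loss in Hindsight

Claude

*Autonomous unpublished manuscript*

A self-confident on-line algorithm tunes its learning rate with its own cumulative loss, as a substitute for the loss of the best linear predictor. We ask how much memory it takes to know the latter quantity. The task is to read $T$ examples once and report the loss of the best predictor of bounded Euclidean norm to within $\varepsilon T$. Up to logarithmic factors, and in high enough dimension, the answer is $\varepsilon^{-2}$ bits for the square loss and $\varepsilon^{-4}$ bits for the absolute and hinge losses. At the accuracy $\sqrt T$ of the usual regret bounds, and in dimension $T$, the square loss therefore needs only polylogarithmically many bits per example, while the other two need essentially as much memory as the whole data set. The lower bound rests on a quadratic memory bound for a robust decision problem about products of rotations. The square loss algorithm evaluates a dual solution obtained from a coarse random projection. We also determine the memory needed for predictors of bounded 1-norm.

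*Key Words:* on-line regression; self-confident tuning; streaming algorithms; memory lower bounds.

## 1. INTRODUCTION

The best learning rate for an on-line linear predictor depends on $L_T^*$, the least cumulative loss in the comparison class. Auer, Cesa-Bianchi, and Gentile [5] describe two ways to do without advance knowledge of this number. One is to track its current value $L_t^*$. The other, which they call self-confident, is to use the algorithm's own loss $L_t$ and act as if $L_t\approx L_t^*$. For bounded instances and predictors their self-confident algorithms achieve
$$L_T\le L_T^*+O\big(1+\sqrt{L_T^*}\big) \tag{1}$$
with one weight vector and a few scalars. They prefer this tuning partly because, for losses harder than the square loss, tracking $L_t^*$ might require keeping every past example [5, Section 1.5].

In this paper we ask whether it does. Exact evaluation is more than tuning needs, so the question is how much memory is required to know $L_T^*$ approximately, for instance to the accuracy of (1).

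### 1.1. A Motivating Example

Bound (1) says that $L_T$ never overestimates $L_T^*$ by much. It can underestimate it badly. Take one-dimensional instances $x_t=1$, with label $+1$ in the first $T/2$ trials and $-1$ afterwards. Run the square loss algorithm of [5, Fig. 2] with comparison class $[-2,2]$ and initial weight $0$.

Its learning rate is $\eta_t=2/\sqrt{4+L_t}$. Within each half, the residual $r_t$ is multiplied by $1-\eta_t$ at every step. Hence $2\eta_TL_T\le\sum_t\eta_tr_t^2\le5$, which gives $L_T\le4$. But $L_T^*=T/2$.

The failure is caused by the order of the examples: on i.i.d. examples the same algorithm has $\mathbb E L_T\ge\mathbb E L_T^*$. One may hope that a little extra bookkeeping would give a two-sided estimate in every order. Our results say how much is needed.

### 1.2. The Formal Model

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. An example is a pair $(x,y)\in\mathbb R^n\times[-1,1]$ with $\|x\|\le1$. The comparison class is $\mathcal W=\{u:\|u\|\le2\}$. We consider the three losses that occur in [5]:

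- the *square loss* $\frac12(y-u\cdot x)^2$;
- the *absolute loss* $\frac12|y-u\cdot x|$;
- the *hinge loss* $\frac12\max\{0,1-y\,u\cdot x\}$ for $y=\pm1$, which is half the deviation of [5].

We take radius 2 because on the unit ball the hinge loss is linear. Let $L_T^*$ be the minimum over $u\in\mathcal W$ of the total loss on a sequence of $T$ examples.

An *$s$-bit estimator* keeps a state in $\{0,1\}^s$. Its next state is an arbitrary measurable function of the trial number, the present state, the present example, and a read-only random string. Only the state is charged as memory. The output is a function of the final state and the random string.

Let $M(n,T,\varepsilon)$ be the least $s$ for which some estimator, on every sequence, outputs a number within $\varepsilon T$ of $L_T^*$ with probability at least $2/3$. A learner whose own loss is close to $L_T^*$ from both sides becomes an estimator once we add a counter. Our lower bounds therefore apply to such learners too.

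Throughout, $\varepsilon$ is smaller than a suitable absolute constant, and $c,C$ denote positive absolute constants that may change from line to line.

### 1.3. The Results

For $T\ge\varepsilon^{-2}$ we obtain the following values of $M$. The last two rows concern $\|u\|_1\le2$ and $\|x\|_\infty\le1$, the geometry of Winnow and EG. All entries are tight up to powers of $\ln(1/\varepsilon)$ and, in the last two rows, of $\ln n$.

| Comparison class | Loss | Bits of memory |
|---|---|---|
| 2-norm ball | square | $\min\{n^2,\varepsilon^{-2}\}$ |
| 2-norm ball | absolute or hinge | $\varepsilon^{-4}$, for $n\ge\varepsilon^{-2}$ |
| 1-norm ball | square | $\min\{n^2,n\varepsilon^{-2}\}$ |
| 1-norm ball | absolute | $n\varepsilon^{-2}$, for $n\ge4\log_2(1/\varepsilon)$ |

The first two rows are the main results. Set $n=T$ and let $\varepsilon$ be of order $T^{-1/2}$. The data then consist of about $T^2$ numbers, and the upper estimate (1) costs about $T$ numbers. A two-sided estimate of accuracy $\sqrt T$ costs about $T$ bits for the square loss and about $T^2$ bits for the hinge loss. This confirms the distinction suggested in [5].

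### 1.4. Estimating the Loss vs Finding the Predictor

The closest earlier work is by Dagan, Kur, and Shamir [8]. They prove that a one-pass algorithm needs $\Omega(n^2)$ bits to *output* an approximate least squares solution or a linear separator. Their argument exploits the fact that the output is a vector. It does not give a bound of the same strength for a single number known to low precision.

Quadratic bounds for a single number are known for deciding the exact rank of a matrix [7], a problem without a robust gap. They are also known for estimating the operator norm when the algorithm is a linear sketch [14].

Lower bounds in terms of $\varepsilon$ are known for norm estimation [20], for evaluating sums of absolute values at a query point [13], and for the support vector machine objective [2]. To our knowledge, none of these yields an exponent above 2 for our problem. Theorem 2.1 raises the exponent to 4, which is optimal.

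On the algorithmic side, sampling and random projection give about $\varepsilon^{-4}$ bits. This is a standard argument, and we include it as Theorem 3.1 to show tightness. For the square loss, the Frequent Directions sketch [16] uses $O(n/\varepsilon)$ numbers, or about $\varepsilon^{-3}$ after a random projection. Theorem 3.2 lowers this exponent to 2, which is again optimal.

### 1.5. Overview of Proof Techniques

For the lower bound we encode a chain of $O(\ln d)$ rotations of $\mathbb R^d$ as a linear system. The system is nearly consistent or far from consistent, according to a hidden sign. The examples present every second link first, so these links cannot be composed as they arrive.

We show that each link compressed to $cd^2$ bits damps all nonconstant spherical harmonics of the distribution of the endpoint. After logarithmically many links the endpoint looks uniform. The construction borrows from interleaved group products [9] and streaming XOR lemmas [3]. Spherical harmonics were used for a different communication bound in [11].

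For the square loss we project the instances to dimension $O(1/\varepsilon)$. This may change the optimal value by $\sqrt\varepsilon$ per trial, which is too much. However, the residuals of the projected problem are an $O(\varepsilon)$-optimal solution of the *original* dual problem. A second sketch lets us evaluate that solution after the data are gone. Reusing the dual solution of a projected problem is an idea of Zhang *et al.* [21], who return to the data to recover the predictor.

## 2. A QUADRATIC LOWER BOUND

THEOREM 2.1. *Let $D=\min\{n,T,\varepsilon^{-1}\}$ for the square loss, and let $D=\min\{n,T,\varepsilon^{-2}\}$ for the absolute and hinge losses. If $D$ exceeds an absolute constant, then*
$$M(n,T,\varepsilon)\ge c\,D^2/\ln^6D .$$

The proof uses the following random objects, all independent:

- $Q_1,\dots,Q_k$ and $R_1,\dots,R_k$, distributed according to the Haar measure $\mu$ on $SO(d)$;
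- $v_0$, uniform on the cap $\{v\in S^{d-1}:\|v-e_1\|\le1/d\}$;
- a uniform sign $\sigma$.

Set $v_i=Q_iR_iv_{i-1}$ and $z=\sigma v_k$.

LEMMA 2.1. *There are constants $c_1,C_1>0$ such that the following holds for all large $d$, with $k=\lceil C_1\ln d\rceil$ and $s\le c_1d^2$. Let $\tau_0$ be fixed, and let $\tau_i=F_i(\tau_{i-1},Q_i)\in\{0,1\}^s$ for measurable maps $F_i$. Then no function of $(\tau_1,\dots,\tau_k,R_1,\dots,R_k,z)$ equals $\sigma$ with probability above $0.6$.*

*Proof of Lemma 2.1.* We first recall the facts we need. Let $d\ge3$. On $S^{d-1}$, and on $SO(d)$ with the Frobenius metric, a $\Lambda$-Lipschitz function $g$ satisfies [17, Chapter 5; 19, Chapter 5]
$$\Pr(|g-\mathbb Eg|\ge a)\le2\exp(-c\,d\,a^2/\Lambda^2). \tag{2}$$

Let $N_j\le d^j$ be the dimension of the space of spherical harmonics of degree $j$ on $S^{d-1}$. Let $P_j$ be the corresponding Gegenbauer polynomial, normalized by $P_j(1)=1$. The following are in [4, Chapter 2].

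(a) Up to a scalar, $w\mapsto P_j(v\cdot w)$ is the only harmonic of degree $j$ that is invariant under the rotations fixing $v$.

(b) If $v,v'$ are independent with density $f\in L^2$ relative to the uniform probability measure, then $\|f\|_{L^2}^2=\sum_{j\ge0}N_j\,\mathbb EP_j(v\cdot v')$. Every term is nonnegative, and the term $j=0$ equals 1.

(c) For $|q|\le1$ we have $P_j(q)=\mathbb E\big(q+\mathrm i\,\zeta\sqrt{1-q^2}\big)^j$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. The complex number being raised to the power $j$ has modulus at most 1.

*Step 1. Conditioning on the states.* Given $\tau=(\tau_1,\dots,\tau_k)$, the matrices $Q_i$ are independent, and $Q_i$ has the law $\mu$ conditioned on
$$A_i=\{Q:F_i(\tau_{i-1},Q)=\tau_i\}.$$
Call $\tau$ *good* if $\mu(A_i)\ge2^{-s}/(100k)$ for all $i$. For each value of $\tau_{i-1}$ there are at most $2^s$ possible sets $A_i$, so $\tau$ is good with probability at least $0.99$. Fix a good $\tau$.

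Let $f_R$ be the density of $v_k$ given $\tau$ and $R=(R_1,\dots,R_k)$. It is bounded, being a mixture of rotated copies of the density of $v_0$. Draw independent copies $v_0',Q_1',\dots,Q_k'$ from the same conditional laws. Set $v_i'=Q_i'R_iv_{i-1}'$, with the *same* $R_i$. By (b),
$$\mathbb E_R\|f_R-1\|_{L^2}^2=\sum_{j\ge1}N_j\,\mathbb EP_j(v_k\cdot v_k'). \tag{3}$$

*Step 2. A product formula.* Fix $W\in SO(d)$, let $O$ be Haar distributed, and put
$$\Psi(v,v')=\mathbb E_OP_j(Ov\cdot WOv').$$
As a function of $v'$ this is a harmonic of degree $j$. It is unchanged when $v$ and $v'$ are rotated together. By (a), $\Psi(v,v')=\Psi(v,v)P_j(v\cdot v')$. Moreover, $\Psi(v,v)=\mathbb E_wP_j(w\cdot Ww)$ for $w$ uniform on the sphere.

We apply this with $O=R_i$ and $W=W_i=Q_i^\top Q_i'$. Given $\tau$, the objects $R_i$, $W_i$, and $(v_{i-1},v_{i-1}')$ are independent. Therefore
$$\mathbb EP_j(v_k\cdot v_k')=\mathbb EP_j(v_0\cdot v_0')\prod_{i=1}^k\beta_{i,j},\qquad\beta_{i,j}=\mathbb EP_j(w\cdot W_iw). \tag{4}$$

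*Step 3. Each factor is small.* For fixed $Q$, the function $Q'\mapsto\operatorname{tr}(Q^\top Q')$ is $\sqrt d$-Lipschitz and has Haar mean zero. By (2) and the goodness of $\tau$,
$$\Pr(|\operatorname{tr}W_i|>d/4)\le100k\,2^s\cdot2e^{-cd^2}\le e^{-cd^2/2},$$
provided $c_1$ is small and $d$ is large.

If $|\operatorname{tr}W_i|\le d/4$, the 2-Lipschitz function $w\mapsto w\cdot W_iw$ has mean in $[-\frac14,\frac14]$. We apply (2) to this function and to $\zeta$. Outside an event of probability $\delta=e^{-cd}$, both $|w\cdot W_iw|\le\frac12$ and $|\zeta|\le\frac12$. In that case the complex number in (c) has squared modulus at most $\frac12$. Thus, for $j\ge1$,
$$|\beta_{i,j}|\le2^{-j/2}+\delta\le\max\{0.8^j,\,11\delta\}. \tag{5}$$
The last inequality follows by comparing $2^{-j/2}$ with $10\delta$.

*Step 4. Summing over the degrees.* The sphere is covered by $(3d)^d$ caps of radius $1/d$. So (b) gives $\sum_jN_j\,\mathbb EP_j(v_0\cdot v_0')\le(3d)^d$. The $j$th term of this sum is also at most $d^j$. Combining (3), (4), and (5),
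$$\mathbb E_R\|f_R-1\|_{L^2}^2\le\sum_{j\ge1}(d\cdot0.8^k)^j+(3d)^d(11\delta)^k\le0.01,$$
if $C_1$ and $d$ are large.

Given $\tau$ and $R$, the two values of $\sigma$ give $z$ the densities $f_R(z)$ and $f_R(-z)$. Their total variation distance is at most $\|f_R-1\|_{L^2}$, whose expectation is at most $0.1$. Including the case that $\tau$ is not good, the probability of guessing $\sigma$ is at most $0.5+0.05+0.01$. ∎

*Proof of Theorem 2.1.* Let $d=\lfloor c_2D/\ln^3D\rfloor$ for a small constant $c_2$, and take $k$ as in Lemma 2.1. We view a predictor as a list
$$u=(a_0,\dots,a_k,b_1,\dots,b_k)$$
of vectors in $\mathbb R^d$. With $\gamma=(2k+1)^{-1/2}$, consider the $2k+2$ error vectors
$$a_i-Q_ib_i\quad(1\le i\le k),\qquad b_i-R_ia_{i-1}\quad(1\le i\le k),\qquad a_0-\gamma e_1,\qquad a_k-\gamma z. \tag{6}$$

If $\sigma=+1$, choose $a_i=\gamma v_i$ and $b_i=\gamma R_iv_{i-1}$. Then $\|u\|=1$. One error vector has norm at most $\gamma/d$, and the others vanish.

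If $\sigma=-1$, we apply the triangle inequality along the chain. For *every* $u$, the norms of the error vectors add up to at least
$$\gamma\|z-Q_kR_k\cdots Q_1R_1e_1\|=\gamma\|v_0+e_1\|\ge\gamma .$$

We now turn (6) into examples. By Kashin's theorem [10], there are two orthonormal bases of $\mathbb R^d$, listed together as $f_1,\dots,f_{2d}$, such that $\sum_l|f_l\cdot E|\ge c\sqrt d\,\|E\|$ for all $E$. Clearly $\sum_l(f_l\cdot E)^2=2\|E\|^2$.

For each error vector $E(u)$, in the order (6), and for each $l$, we emit the example $(x,y)$ defined by
$$u\cdot x-y=\tfrac12f_l\cdot E(u)\qquad\text{for all }u.$$
Either $\|x\|^2=\frac12$ and $y=0$, or $\|x\|=\frac12$ and $|y|\le\frac14$. There are $N=4d(k+1)$ examples. Their residuals $r=u\cdot x-y$ satisfy
$$\begin{aligned}
\sigma=+1:&\quad\textstyle\sum|r|\le\gamma/\sqrt d,&&\textstyle\sum r^2\le\gamma^2/(2d^2)&&\text{for some unit vector }u;\\
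\sigma=-1:&\quad\textstyle\sum|r|\ge c\gamma\sqrt d,&&\textstyle\sum r^2\ge\gamma^2/(4k+4)&&\text{for all }u.
\end{aligned} \tag{7}$$

For the hinge loss we add one coordinate $u_*$ and put $h=\frac23u_*$. We replace $(x,y)$ by three examples: the two instances $(\pm x,\frac23(1\mp y))$ with label $+1$, and the instance $(0,\frac23)$ with label $-1$. All three have norm at most 1. With $r'=u\cdot x-hy$, twice their total hinge loss is
$$(1-h-r')_++(1-h+r')_++(1+h)_+\ \ge\ 2+\max\{|1-h|,|r'|\}\ \ge\ 2+|r|/2 .$$
For $h=1$ it equals $2+|r|$. This choice is feasible when $\|u\|=1$, because $1+\frac94<4$. So the gap for $\sum|r|$ in (7) carries over, up to a constant factor.

The construction uses at most $n$ coordinates, and $3N\le T$. Repeat each example $\lfloor T/(3N)\rfloor$ times in a row, and fill the remaining trials with zero instances. These get label $0$, or label $1$ for the hinge loss. By (7), the values of $L_T^*$ for the two signs lie on opposite sides of a fixed interval, whose length is at least
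$$\frac{cT}{dk^3}\quad\text{(square loss)},\qquad\frac{cT}{\sqrt{dk^3}}\quad\text{(absolute and hinge losses)}. \tag{8}$$
Since $dk^3\le Cc_2D$, this length exceeds $2\varepsilon T$ when $c_2$ is small.

An accurate estimator therefore identifies $\sigma$ with probability at least $2/3$. By averaging, it does so for some fixed random string. Its state after the $i$th group of examples, for $i\le k$, is a function of its state before that group and of $Q_i$. All later examples are determined by $R$ and $z$. Lemma 2.1 now gives $s>c_1d^2$. ∎

A learning rate proportional to $(1+L_t^*)^{-1/2}$ needs $L_t^*$ only up to a constant factor. Even this is expensive, and here the square loss is no exception.

COROLLARY 2.1. *Fix $F\ge1$ and let $n\ge T$. For the square or the absolute loss, estimating $1+L_T^*$ within a factor $F$ requires $\Omega(T^2/\ln^6T)$ bits.*

*Proof.* Use the same sequences with $d=\lfloor c_2T/(F^2\ln^3T)\rfloor$. For large $T$, (7) and (8) give $L_T^*\le1$ if $\sigma=+1$, and $L_T^*>2F^2$ if $\sigma=-1$. ∎

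## 3. ESTIMATORS WITH NEARLY OPTIMAL MEMORY

In this section we show that both exponents in Theorem 2.1 are attained.

THEOREM 3.1. *For the absolute and hinge losses,*
$$M(n,T,\varepsilon)\le C\varepsilon^{-2}\min\{n,\varepsilon^{-2}\}\ln(1/\varepsilon).$$

THEOREM 3.2. *For the square loss,*
$$M(n,T,\varepsilon)\le C\min\{n^2,\varepsilon^{-2}\}\ln^3(1/\varepsilon).$$

We need three lemmas. The first is the usual Rademacher bound for Lipschitz losses of linear predictors [6]. The second combines the fact that $Z$ below has sub-Gaussian increments [15] with Talagrand's comparison inequality; see [19, Sections 8.6 and 9.1]. The third uses the sketches of [1] at several scales and is proved in the Appendix.

LEMMA 3.1. *Draw $\lceil C\varepsilon^{-2}\rceil$ trials uniformly with replacement. With probability at least $0.95$, every $u\in\mathcal W$ has average loss on the sample within $\varepsilon$ of its average loss on the whole sequence. For $\|u\|_1\le2$ and $\|x\|_\infty\le1$, the same holds with $\lceil C\varepsilon^{-2}\ln(2n)\rceil$ trials.*

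LEMMA 3.2. *Let $S$ be an $m\times n$ matrix of independent $N(0,1/m)$ entries, and let $Z(a)=\|Sa\|-\|a\|$. For every $a\in\mathbb R^n$ and every matrix $X$ with $n$ rows,*
$$\mathbb E\sup_{\|h\|\le1}|Z(a+Xh)-Z(a)|\le C\|X\|_F/\sqrt m .$$

LEMMA 3.3. *There is a random list of $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ pairs $(g,h)$ of standard Gaussian vectors with the following property. Fix a matrix $B$ and a vector $v$ with $\|B\|_F\le1$ and $\|v\|\le1$. With probability at least $0.95$, the number $\|Bv\|$ can be recovered within $3\varepsilon$ from $v$, the list, and the numbers $g\cdot Bh$. It suffices to know these numbers within $\varepsilon^{C}$.*

In both proofs it is enough to reach error $O(\varepsilon T)$. The sample of Lemma 3.1 can be read off the random string, so we may assume $T=O(\varepsilon^{-2})$. Let $X$ be the matrix with columns $x_t/\sqrt T$, and let $y$ be the vector with entries $y_t/\sqrt T$. Then $\|X\|_F\le1$ and $\|y\|\le1$.

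*Proof of Theorem 3.1.* The loss in trial $t$ is $\varphi_t(u\cdot x_t)$, with $\varphi_t$ convex and 1-Lipschitz. Writing $\varphi_t^*$ for the convex conjugate, the minimax theorem gives
$$\frac{L_T^*}{T}=\max_{\alpha\in[-1,1]^T}\Big\{-\frac1T\sum_t\varphi_t^*(\alpha_t)-2\big\|X\alpha/\sqrt T\big\|\Big\}.$$
Replacing each $x_t$ by $Sx_t$ changes the right-hand side by at most $2\sup_{\|h\|\le1}|Z(Xh)|$. By Lemma 3.2 with $m=\lceil C\varepsilon^{-2}\rceil$, this is at most $\varepsilon$ with probability $0.95$. Also, $\sum_t\|Sx_t\|^2\le20T$ with probability $0.95$.

We store each $(Sx_t,y_t)$ within Euclidean distance $\varepsilon$, or $(x_t,y_t)$ itself if $n\le m$. This takes $O(\min\{n,m\}\ln(1/\varepsilon))$ bits per example. We output the optimal value for the stored examples. ∎

---

**Initialization.** Let $m=\lceil1/\varepsilon\rceil$. Read from the random string a matrix $S$ as in Lemma 3.2 and, independently, a list of pairs $(g,h)\in\mathbb R^n\times\mathbb R^{m+1}$ as in Lemma 3.3. Set $G=0$ and all $s_{g,h}=0$.

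**For** $t=1,\dots,T$:

- Set $\tilde x_t=(y_t,Sx_t)\in\mathbb R^{m+1}$.
- Add $\tilde x_t\tilde x_t^\top/T$ to $G$.
- For each pair in the list, add $(g\cdot x_t)(h\cdot\tilde x_t)/T$ to $s_{g,h}$.

**Output.**

- Find $v=(1,-\hat u)$ minimizing $v^\top Gv$ subject to $\|\hat u\|\le2$.
- From the numbers $s_{g,h}$ compute an estimate $\hat b$ of $\|Bv\|$, where $B=\frac1T\sum_tx_t\tilde x_t^\top$.
- Return $T\big((Gv)_1-\frac12v^\top Gv-2\hat b\big)$.

FIG. 1. The estimator for the square loss. The matrix $B$ is never stored.

---

*Proof of Theorem 3.2.* If $n\le1/\varepsilon$, we store the second moments of the vectors $(y_t,x_t)$ with $O(\ln(1/\varepsilon))$ bits each. Otherwise we use the estimator of Fig. 1, which we first analyze in exact arithmetic.

By the minimax theorem,
$$\frac{L_T^*}T=\min_{\|u\|\le2}\tfrac12\|y-X^\top u\|^2=\max_{\alpha\in\mathbb R^T}\Phi(\alpha),\qquad\Phi(\alpha)=\alpha\cdot y-\tfrac12\|\alpha\|^2-2\|X\alpha\| .$$
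Let $\alpha^*$ be the maximizer. Strong concavity gives $\Phi(\alpha^*+w)\le\Phi(\alpha^*)-\frac12\|w\|^2$ for all $w$.

The dual objective of the projected problem is $\Phi_S(\alpha)=\Phi(\alpha)-2Z(X\alpha)$. It is concave, and its maximizer is the residual vector $\hat\alpha=y-X^\top S^\top\hat u$.

Let $\rho=C_2/\sqrt m$ for a large constant $C_2$. By Lemma 3.2 and Markov's inequality, with probability at least $0.95$,
$$2\sup_{\|w\|\le\rho}|Z(X\alpha^*+Xw)-Z(X\alpha^*)|\le C\rho/\sqrt m\le\rho^2/4. \tag{9}$$
Then $\Phi_S(\alpha^*+w)\le\Phi_S(\alpha^*)-\rho^2/4$ whenever $\|w\|=\rho$. By concavity, $\|\hat\alpha-\alpha^*\|<\rho$. Using $\Phi_S(\hat\alpha)\ge\Phi_S(\alpha^*)$ and (9) once more, we obtain
$$0\le\Phi(\alpha^*)-\Phi(\hat\alpha)\le\rho^2/4=O(\varepsilon). \tag{10}$$

Next, $\hat\alpha_t=\tilde x_t\cdot v/\sqrt T$. Hence
$$\Phi(\hat\alpha)=(Gv)_1-\tfrac12v^\top Gv-2\|Bv\| .$$
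We have $\|v\|\le\sqrt5$ and $\|B\|_F\le\sqrt{\operatorname{tr}G}$. Since $\mathbb E\operatorname{tr}G\le2$, we have $\|B\|_F\le7$ with probability at least $0.95$. Both $B$ and $v$ are independent of the list, and $s_{g,h}=g\cdot Bh$. After rescaling, Lemma 3.3 gives $|\hat b-\|Bv\||=O(\varepsilon)$ with probability at least $0.95$. By (10), the output is within $O(\varepsilon T)$ of $L_T^*$.

It remains to count bits. The estimator keeps $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ sums. By Markov's inequality, with probability at least $0.95$ all summands are bounded by a fixed power of $1/\varepsilon$. We round each summand to a multiple of a sufficiently high power of $\varepsilon$. Each sum then takes $O(\ln(1/\varepsilon))$ bits.

The minimizer computed from the rounded $G$ is $\varepsilon^2$-optimal for the projected problem, and it is still independent of the list. Its residual vector is within $\sqrt2\,\varepsilon$ of $\hat\alpha$, because $\hat\alpha$ is the point of least norm in the convex set of feasible residuals. Since $\|\hat\alpha\|\le1$, this changes $\Phi$ by $O(\varepsilon)$. The remaining rounding errors affect the terms involving $G$ by $O(\varepsilon)$, or are covered by Lemma 3.3. Including the sampling step, the total failure probability is at most $0.25$. ∎

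## 4. THE 1-NORM COMPARISON CLASS

We now assume $\|u\|_1\le2$ and $\|x\|_\infty\le1$, and write $M_1$ for the memory needed. In this geometry a few final examples can force the optimum onto a chosen face of the ball, so simpler reductions suffice. For the absolute loss we adapt the hypercube encoding of Li, Wang, and Woodruff [13].

THEOREM 4.1. *Let $T\ge\varepsilon^{-2}$. Up to powers of $\ln(n/\varepsilon)$, the quantity $M_1(n,T,\varepsilon)$ equals $\min\{n^2,n\varepsilon^{-2}\}$ for the square loss. For the absolute loss it equals $n\varepsilon^{-2}$, provided $n\ge4\log_2(1/\varepsilon)$.*

*Proof.* For the upper bounds, store a rounded copy of the sample of Lemma 3.1 or, for the square loss, of its second moments.

For the lower bounds we use the index problem [12]. If a uniformly chosen one of many independent uniform bits can be guessed from a summary with probability $0.6$, then the length of the summary is at least a constant fraction of their number.

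Let $K$ be an $N\times N$ sign matrix whose singular values are at least $\sqrt N/\beta$. Put $\kappa=1/(\beta\sqrt{2\ln(200N)})$. We encode a uniform $b\in\{\pm1\}^N$ by $z=\kappa\sqrt N\,K^{-1}b$, so that
$$(Kz)_a/N=\kappa b_a/\sqrt N\qquad\text{for every row }a. \tag{11}$$
By Hoeffding's inequality, $\|z\|_\infty\le1$ with probability at least $0.99$. If this fails, we replace $z$ by $0$.

We encode independent vectors $b^i$ as $z^i$, one for each of at least $n/2$ coordinates $i$ of the instance space. The first part of the sequence depends only on these vectors. The second part depends only on a query $(a,i)$. We show that, unless $z^i$ was replaced, the optimal loss takes one of two known values according to $b_a^i$. We then repeat all examples equally often and pad to length $T$, as in Section 2. If the two values differ by more than $2\varepsilon T$, the estimator guesses $b_a^i$ with probability at least $0.66$. It therefore needs $\Omega(nN)$ bits.

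*Case 1. The square loss.* We may assume $n\ge4$. Let $N\le n/2$ be a power of two and let $K$ be a Hadamard matrix, so $\beta=1$. The first part has the $N$ instances
$$x_t=\tfrac18\big((K_{a,t})_a,\,(z_t^i)_i\big),$$
all with label $0$. The second part has $N/2$ copies each of $(e_a/2,1)$ and $(e_i/2,1)$. With $A=\frac1N\sum_{t\le N}x_tx_t^\top$, the total loss divided by $N$ is
$$\tfrac12u^\top Au+\tfrac14(1-u_a/2)^2+\tfrac14(1-u_i/2)^2 .$$
The partial derivatives of the first term are at most $\frac1{32}$ in absolute value. The other two terms have derivatives $(u_a-2)/8$ and $(u_i-2)/8$.

Consider a minimizer. The smaller of $u_a,u_i$ is at most 1. Moving mass to it from any third coordinate would lower the loss, so all other coordinates vanish. If it were below $\frac12$, we could also lower the loss by increasing it, taking the mass from the larger one if that exceeds 1.

Thus we may minimize over vectors supported on $\{a,i\}$ with $u_a,u_i\ge\frac12$. There the objective depends on the data only through
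$$A_{aa}=\tfrac1{64},\qquad A_{ii}=\tfrac{\kappa^2}{64},\qquad A_{ai}=\tfrac{\kappa b_a^i}{64\sqrt N}.$$
The two optimal values differ by at least $c\kappa/\sqrt N$ per trial. So we can take $N$ of order $\min\{n,\varepsilon^{-2}/\ln(1/\varepsilon)\}$.

*Case 2. The absolute loss.* Let $r=2h+1$ and $N=2^{2h}$. Index the rows and columns by the vectors in $\{\pm1\}^r$ whose first entry is 1, and set $K_{a,t}=\operatorname{sign}(a\cdot t)$.

The characters of odd degree form an orthogonal eigenbasis of $K$. The eigenvalues are $N$ times the Fourier coefficients of the majority function. In degree $2l+1$ these coefficients have modulus [18, Section 5.3]
$$\frac{\binom hl}{\binom{2h}{2l}}\cdot\frac{\binom{2h}{h}}{2^{2h}}\ \ge\ \frac1{\sqrt{rN}}\cdot\frac1r .$$
Here we used $\binom{2h}{2l}\le N$ and $\binom{2h}{2l}\le r\binom hl^2$. The latter follows from Vandermonde's identity and log-concavity. So we may take $\beta=r^{3/2}$.

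Let $\theta=1/(2r+2)$. The first part has $r+1$ copies of each instance $x_t=\theta\,(t,(z_t^i)_i)$, with label $0$. For the query $(a,i)$ put $u^0=4\theta\,(a,e_i)$, so that $\|u^0\|_1=2$. The second part has $N$ copies of $(e_j,u_j^0)$ for each $j$ in the support $J$ of $u^0$.

If $\|u\|_1\le2$, then $\|u-u^0\|_1\le2\sum_{j\in J}|u_j-u_j^0|$. So moving from $u^0$ to $u$ costs at least $\frac N4\|u-u^0\|_1$ on the second part. It saves at most that amount on the first part. Hence $u^0$ is optimal.

Since $|a\cdot t|\ge1\ge|z_t^i|$, we have
$$|u^0\cdot x_t|=4\theta^2\big(|a\cdot t|+K_{a,t}z_t^i\big).$$
By (11), the two optimal values differ by at least $c\theta^2\kappa/\sqrt N\ge c/(r^4\sqrt N)$ per trial. So we can take $N$ of order $\varepsilon^{-2}/\ln^8(1/\varepsilon)$. Then $r\le n/2$, and the sequence fits in $T$ trials. ∎

## 5. CONCLUSIONS AND OPEN PROBLEMS

We have determined, up to logarithmic factors and in high dimension, the memory needed to know the loss of the best linear predictor. A one-sided estimate comes with any self-confident algorithm. A two-sided estimate of accuracy $\sqrt T$ is still cheap for the square loss on the Euclidean ball. In the other cases studied here it can cost essentially as much as keeping the data.

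Several questions remain. For the absolute and hinge losses on the Euclidean ball, our bounds do not match when $n$ is much smaller than $\varepsilon^{-2}$. We do not know the exponent for smooth losses that are not quadratic, such as the logistic loss. Finally, it would be interesting to know how the memory varies with $p$ for the $p$-norm comparison classes that lie between those of Sections 3 and 4.

## APPENDIX A: PROOF OF LEMMA 3.3

Write $b=\|Bv\|\le1$. Fix a scale $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge\varepsilon$, and let $r=\lambda^{-2}$. Draw independent standard Gaussian vectors $g,h_1,\dots,h_{2r}$, and set
$$\xi=\frac1r\sum_{l\le r}(g\cdot Bh_l)(h_l\cdot v),\qquad\xi'=\frac1r\sum_{l>r}(g\cdot Bh_l)(h_l\cdot v).$$
Given $g$, these two variables are independent, with mean $g\cdot Bv$ and variance at most $2\lambda^2\|B^\top g\|^2$. Hence $\mathbb E\,\xi\xi'=b^2$. Since $\mathbb E\|B^\top g\|^4\le3$,
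$$\mathbb E(\xi\xi')^2\le\mathbb E\big((g\cdot Bv)^2+2\lambda^2\|B^\top g\|^2\big)^2\le6b^4+24\lambda^4 .$$

Average $\lceil C\lambda^2/\varepsilon^2\rceil$ independent copies of $\xi\xi'$. This uses $O(\varepsilon^{-2})$ pairs. Let $Y_\lambda$ be the median of $O(\ln(1/\varepsilon))$ independent such averages. There are $O(\ln(1/\varepsilon))$ scales, so the list has the stated length.

By the Chebyshev and Chernoff bounds, with probability at least $0.97$ all scales satisfy
$$|Y_\lambda-b^2|\le\frac{\varepsilon}{10\lambda}(b^2+\lambda^2), \tag{A.1}$$
and they do so even with the right-hand side halved.

With probability at least $0.99$, all the numbers $g\cdot Bh$ and $h\cdot v$ are bounded by a fixed power of $1/\varepsilon$. Errors of $\varepsilon^C$ in the former then change each $Y_\lambda$ by at most $\varepsilon^2/20$. So (A.1) remains true for the perturbed values.

Let $\lambda$ be the largest scale with $Y_\lambda\ge\lambda^2$, and output $\sqrt{Y_\lambda}$. If there is no such scale, output $0$. By (A.1), any scale $\lambda'$ with $Y_{\lambda'}<\lambda'^2$ satisfies $b^2\le\frac{11}9\lambda'^2$.

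If the output is $0$, we apply this to the smallest scale, which is below $2\varepsilon$, and get $b\le3\varepsilon$. Otherwise we apply it to $2\lambda$, or use $b\le1$ if $\lambda=1$, and get $b^2\le5\lambda^2$. Then
$$\big|\sqrt{Y_\lambda}-b\big|\le\frac{|Y_\lambda-b^2|}{\lambda}\le0.6\,\varepsilon .\qquad∎$$
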